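# A Fixed-Parameter Approximation Scheme for Multicriteria Global Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study global minimum cuts under $k$ criteria, each a symmetric submodular function on $n$ nodes. This covers graphs and hypergraphs of any rank with nonnegative costs. The published exact algorithms and approximation schemes have $k$ in the exponent of their running time. We show that an arbitrarily small error removes it. Given $k$ budgets and $\varepsilon>0$, a deterministic algorithm either finds a cut that meets every budget within a factor $1+\varepsilon$, or correctly reports that no cut meets them all. It takes time $h(k,\varepsilon)\,n^{O(1)}$, where the exponent is an absolute constant and $h$ is computable but very large. A bound of the same form holds for approximately minimizing any monotone norm of the criteria and, for polynomially bounded integer values, for approximating all non-dominated points. In the value oracle model, no deterministic algorithm for the budgeted problem runs in time $h(k)(n/\varepsilon)^{O(1)}$.

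## 1 Introduction

We consider global minimum cut problems in which the number of criteria is a parameter. Let $V$ be a set of $n$ nodes, and write $\bar X=V\setminus X$. A *cut* is a set $S$ with $\emptyset\ne S\subsetneq V$. A *criterion* is a function $f:2^V\to\mathbb R$ with $f(\emptyset)=0$ that is symmetric and submodular:
$$f(X)=f(\bar X),\qquad f(X\cap Y)+f(X\cup Y)\le f(X)+f(Y).$$
Such a function is nonnegative. The main example is the cost of the edges crossing $X$ in a graph or hypergraph with nonnegative edge costs.

Given criteria $f_1,\dots,f_k$, each cut $S$ yields a point $(f_1(S),\dots,f_k(S))$. The point is *non-dominated* if no other such point is coordinatewise at most as large. The *budgeted problem* asks for a cut with $f_i(S)\le b_i$ for all $i$. Papadimitriou and Yannakakis [17] showed that its approximate version is the subroutine needed to approximate the non-dominated points.

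Armon and Zwick [4] solved the budgeted problem for graphs in time $O(|E|n^{2k})$, and proved it strongly NP-hard when $k$ is part of the input. Aissi, Mahjoub, McCormick and Queyranne [1] computed all non-dominated points for $k=2$ in strongly polynomial time. They also began the study of more criteria and of hypergraphs [1,2]. Karger [13] bounded the number of parametric minimum cuts by $O(n^{k+1})$, and Aissi, Mahjoub and Ravi [3] applied random contraction to budgets. Beideman, Chandrasekaran and Xu [6] showed that, for bounded rank, the maximum number of Pareto optimal cuts lies between $\Omega(n^k)$ and $O(n^{3k-1})$. A deterministic enumeration through matroids appears in [10].

For hypergraphs of unbounded rank, Chandrasekaran, Chekuri and Zhu [8] recently gave a randomized quasi-polynomial algorithm. They also gave a randomized approximation scheme, whose running time is $n^{O(k\log(k/\varepsilon))}$ times a polynomial in the input size.

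All these bounds have $k$ in the exponent, which is unavoidable when all Pareto optimal cuts are listed. Minimizing a weighted sum of the criteria is fast for every $k$ [18], but may exceed a budget by a factor of $k$. This raises the question whether global cuts remain tractable, with near-optimal accuracy, as criteria are added.

We show that they do. Our approximation scheme is deterministic, uses only value oracles, and has an exponent independent of both $k$ and $\varepsilon$. To our knowledge, no such scheme was known even for graphs. Its dependence on $k$ and $\varepsilon$ is far too large for practical use.

The closest result in spirit is the parameterized approximation scheme of Lokshtanov, Saurabh and Surianarayanan [15] for cutting a graph into $k$ parts under one criterion. It relies on edge sampling and tree packing, which are not available here. Our plan of shrinking regions with a small boundary comes from Kawarabayashi and Thorup [14] and Chitnis et al. [9]. There a small boundary has few edges, so a region has few possible behaviors. Here the boundary is only small in value, and Lemma 1 takes the place of counting edges.

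Section 2 proves the main theorem. Section 3 treats non-dominated points and norms, and gives the lower bound.

## 2 Structure and Algorithms for Arbitrary $k$

### 2.1 Structure of the Cuts That Nearly Meet the Budgets

Running times count oracle calls, comparisons and arithmetic operations. The exponent in $n^{O(1)}$ is always absolute. Otherwise, a *constant* is a number computable from $k$ and $\varepsilon$.

**Theorem 1** *Let $f_1,\dots,f_k$ be criteria given by value oracles, let $b_1,\dots,b_k\ge0$, and let $0<\varepsilon\le1$. There is a deterministic algorithm that either returns a cut $S$ with $f_i(S)\le(1+\varepsilon)b_i$ for all $i$, or correctly reports that no cut satisfies $f_i(S)\le b_i$ for all $i$. It runs in time $h(k,\varepsilon)\,n^{O(1)}$ for a computable function $h$.*

We say that $S$ *splits* $U$ if $U\cap S$ and $U\setminus S$ are both nonempty. To *contract* $U$ is to treat it as one node from then on. Criteria remain criteria under contraction. Our only subroutine is the minimization of a submodular function over the sets lying between two given sets, which takes strongly polynomial time [12].

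We first remove zero budgets. The sets on which all criteria with zero budget vanish are closed under union, intersection and complement. We find the atoms of this family by $O(n^2)$ minimizations, contract them, and drop those criteria. We then scale so that every $b_i=1$. By decreasing $\varepsilon$, we may assume that $1/\varepsilon$ is an integer.

Put $F=f_1+\dots+f_k$. We use three thresholds.

1. A *target* is a cut $S$ with $f_i(S)\le1+\varepsilon/4$ for all $i$.
2. A set $A\subseteq X$ is *plausible in $X$* if for each $i$ there is a set $S^i\subseteq V$ with $S^i\cap X=A$ and $f_i(S^i)\le1+\varepsilon/2$.
3. A cut $S$ is *acceptable* if $f_i(S)\le1+\varepsilon$ for all $i$.

Plausibility can be tested by $k$ minimizations, and is preserved by complementation within $X$. The *trace* $S\cap X$ of a target is plausible in $X$. The algorithm halts as soon as it finds an acceptable cut.

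Every criterion $f$ satisfies the following inequalities, where $P_1,P_2,\dots$ are pairwise disjoint:
$$f(X\setminus Y)+f(Y\setminus X)\le f(X)+f(Y),\tag{1}$$
$$f(X\cap Y)+f(X\setminus Y)\le f(X)+2f(Y),\tag{2}$$
$$\sum_j\big(f(Y)-f(Y\setminus P_j)\big)\le f(Y).\tag{3}$$
Inequality (1) is submodularity for $X$ and $\bar Y$. It gives $f(X\setminus Y)\le f(X\cup Y)+f(Y)$, and adding submodularity for $X$ and $Y$ yields (2). For (3), let $Y_j=Y\setminus(P_1\cup\dots\cup P_j)$. The $j$th term is at most $f(Y_{j-1})-f(Y_j)$, and these differences telescope.

Convexity of the Lovász extension [16] gives, for any random set $Y$,
$$\int_0^1 f\big(\{v:\Pr[v\in Y]\ge t\}\big)\,dt\le\mathbb E f(Y).\tag{4}$$
In particular (compare [7]), if a random subset $Y$ of a fixed set $A$ misses each node of $A$ with probability at most $\alpha$, then
$$\mathbb E f(Y)\ge(1-\alpha)f(A).\tag{5}$$

By (1), the intersection of two sets can be deleted from one of them without increasing its value. Repeating this makes any family pairwise disjoint, preserves its union, and increases no value. We call this *uncrossing*, as used for example in [21].

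A node is *private* to a member of a family if it lies in that member and in no other. The first lemma shows that many plausible sets with private nodes reveal an acceptable cut.

**Lemma 1** *There is a constant $C$ with the following property. Given sets $A_1,\dots,A_M$ that are plausible in $X$ and each have a private node, where $M\ge C(1+F(X))$, an acceptable cut can be found in time $k\,n^{O(1)}$.*

*Proof.* Let $\eta=\varepsilon^2/(128k)$, and let $C$ be an integer larger than $e^{3k/\eta}/\eta$. Let $R_t$ be the set of nodes of $X$ lying in fewer than $tM$ of the sets $A_j$. We show that some $A_j\cap R_t$ is acceptable. Since $M\le n$, all these sets can be tested.

Choose sets $S_j^i$ witnessing the plausibility of $A_j$. Let $Z_t^i$ be the set of nodes lying in at least $tM$ of $S_1^i,\dots,S_M^i$, and put $z(t)=\sum_i f_i(Z_t^i)$. Since $R_t=X\setminus Z_t^i$ for each $i$, we have $F(R_t)\le F(X)+z(t)$. By (4), $\int_0^1z(t)\,dt\le2k$.

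Put $t_0=\eta/(1+F(X))$. Some $t\in[t_0e^{-3k/\eta},t_0]$ satisfies $t\,z(t)\le\eta$, since otherwise the integral would be at least $3k$. Fix this $t$ and write $R=R_t$. Then
$$t\,F(R)\le2\eta\qquad\text{and}\qquad tM>1.$$
All private nodes lie in $R$, so every $A_j\cap R$ is a cut.

Suppose that none of these cuts is acceptable. Then there are a criterion $f_i$ and a set $J$ of at least $M/k$ indices with $f_i(A_j\cap R)>1+\varepsilon$ for all $j\in J$. Let $m=\lceil\varepsilon/(16kt)\rceil$. Draw $T_1,\dots,T_m$ independently and uniformly from the sets $S_j^i$ with $j\in J$. Uncross them with respect to $f_i$, obtaining disjoint sets $T_l'\subseteq T_l$.

By (1),
$$f_i(T_l'\cap R)\le f_i(T_l')+f_i(\bar R)-f_i(\bar R\setminus T_l').$$
Summing over $l$ and using (3) gives
$$\frac1m\sum_l f_i(T_l'\cap R)\le1+\frac\varepsilon2+\frac{f_i(R)}m\le1+\frac\varepsilon2+\frac{32k\eta}{\varepsilon}=1+\frac{3\varepsilon}4.$$

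On the other hand, condition on $T_l$. A node of $T_l\cap R$ is deleted only if it lies in another sampled set. This has probability at most $(m-1)kt\le\varepsilon/16$. By (5),
$$\mathbb E f_i(T_l'\cap R)\ge\Big(1-\frac{\varepsilon}{16}\Big)(1+\varepsilon)\ge1+\frac{7\varepsilon}8$$
for every $l$, a contradiction. □

We now define the regions on which the algorithm works. Fix the constants
$$K=12k,\qquad D=C(1+K),\qquad\delta=\varepsilon/4,\qquad r=18k/\varepsilon,$$
and an integer $L\ge2$, which will later be a small power of $n$.

A *piece* is a nonempty set $U$ that is a single node, or satisfies $|U|\le L$ and $F(U)\le K$. It carries an explicit list $\mathcal L(U)$ of subsets of $U$. The list contains $\emptyset$ and the trace of every target, and is closed under complementation within $U$. Members other than $\emptyset$ and $U$ are *nontrivial*.

To *inspect* a piece, do the following.

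1. Discard the members of its list that are not plausible in $U$.
2. Halt if a nontrivial member is acceptable.
3. If some $D$ members, taken as a family, each have a private node, apply Lemma 1 and halt.

The last test tries at most $L^D$ choices of private nodes. Thus inspection takes time $kL^D|\mathcal L(U)|\,n^{O(1)}$.

If the algorithm has not halted, the list shatters no set of size $D$. Sauer's lemma [20] says that such a family has at most $\sum_{j<D}\binom{|U|}{j}$ members. Hence every inspected piece satisfies
$$|\mathcal L(U)|\le L^D.\tag{6}$$

An inspected piece is *solid* if no nontrivial $A\in\mathcal L(U)$ satisfies
$$\max\{F(A),F(U\setminus A)\}\le F(U)-\delta.\tag{7}$$

**Lemma 2** *A target splits at most $r$ members of any family of disjoint solid pieces.*

*Proof.* Let $S$ be a target. Each solid piece $U$ that it splits satisfies $F(U\setminus S)>F(U)-\delta$ or $F(U\cap S)>F(U)-\delta$. Since $\bar S$ is also a target, it suffices to show that at most $r/2$ split pieces are of the first kind. Call them $U_1,\dots,U_m$. By (1),
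$$F(S\setminus U_j)<F(S)+\delta.\tag{8}$$

The cut $S\cap U_j$ is listed, so it is not acceptable. Choose $i(j)$ with $f_{i(j)}(S\cap U_j)>1+\varepsilon$. If $j\ne l$ and $i(j)=i(l)=i$, then (1) gives
$$f_i(S\setminus U_j)+f_i(S\setminus U_l)\ge f_i(S\cap U_l)+f_i(S\cap U_j)>2(1+\varepsilon).$$
Therefore all but at most $k$ indices $j$ satisfy
$$f_{i(j)}(S\setminus U_j)>1+\varepsilon\ge f_{i(j)}(S)+2\delta.$$
For these indices, (8) implies
$$\sum_{i\ne i(j)}\big(f_i(S)-f_i(S\setminus U_j)\big)>\delta.$$
Sum over these $j$, and apply (3) to the terms of each criterion. This gives $(m-k)\delta\le F(S)\le2k$, so $m\le9k/\varepsilon=r/2$. □

The next lemma shrinks a piece to a number of nodes that does not depend on $L$.

**Lemma 3** *For every rational $\beta>0$ there is an integer $g$, computable from $k,\varepsilon,\beta$, with the following property. In time $kL^{2D}n^{O(1)}$, an inspected piece $U$ can be partitioned into at most $g$ classes so that, for each nontrivial $A\in\mathcal L(U)$, some union $A'$ of classes satisfies $\emptyset\ne A'\ne U$ and*
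$$f_i(A'\cup B)\le f_i(A\cup B)+\beta\qquad\text{for all }i\text{ and all }B\subseteq\bar U.$$

*Proof.* Assume $|U|\ge2$. We use Ramsey's theorem [19]: if the subsets of a given size of a sufficiently large set are colored with a given number of colors, there is a homogeneous subset of any prescribed size. The required size is computable. The first step resembles the results of Balogh and Bollobás [5] on unavoidable traces.

*Claim 1.* There is a constant $M_0$ such that every sequence $A_1,\dots,A_{M_0}$ in $\mathcal L(U)$ has indices $a<b<c$ with
$$A_a\cap A_c\subseteq A_b\subseteq A_a\cup A_c.\tag{9}$$

*Proof.* Otherwise each triple $a<b<c$ has a node $x_{abc}$ whose membership pattern in $A_a,A_b,A_c$ is $010$ or $101$. Apply Ramsey's theorem to triples and then to quadruples. We obtain a subsequence of length $3D$ with two properties. First, all triples have the same pattern, which we may take to be $010$ by complementing all the sets. Second, for $d\notin\{a,b,c\}$, whether $x_{abc}\in A_d$ depends only on which of the four gaps around $a,b,c$ contains $d$.

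Thus the memberships of every $x_{abc}$ read
$$\alpha_1,\ 0,\ \alpha_2,\ 1,\ \alpha_3,\ 0,\ \alpha_4,$$
where $\alpha_u$ is the value throughout gap $u$.

There are $u<v$ such that $\alpha_u=\alpha_v$ and one of the displayed digits between them has the opposite value. This is clear if $\alpha_1=\alpha_3$, $\alpha_1=\alpha_4$ or $\alpha_2=\alpha_4$. Otherwise $\alpha_1=\alpha_2\ne\alpha_3=\alpha_4$, and we take the pair equal to $1$.

Choose $D$ triples as follows. They share their first $u-1$ indices, at the start of the subsequence, and their last $4-v$ indices, at its end. Their remaining $v-u$ indices form $D$ disjoint runs of consecutive terms. From each run select the index whose digit differs from $\alpha_u$. The node of each triple has membership $1-\alpha_u$ in its own selected set, and $\alpha_u$ in all the other selected sets. So the $D$ selected sets, or their complements, have private nodes. Inspection has excluded this. ■

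For $A,A'\subseteq U$ define
$$d_i(A,A')=\big[f_i(A\cup A')-f_i(A)\big]+\big[f_i(A'\cup\bar U)-f_i(A\cup A'\cup\bar U)\big].$$
Pass from $A\cup B$ to $A\cup A'\cup B$, and then to $A'\cup B$. By submodularity, the two brackets bound the two changes in value. Hence
$$f_i(A'\cup B)-f_i(A\cup B)\le d_i(A,A')\qquad\text{for all }B\subseteq\bar U.$$

Scan the nontrivial members $A$ of the list. Keep $A$ unless an already kept set $A'$ has $d_i(A,A')\le\beta$ for all $i$. Put two nodes in the same class if they lie in the same kept sets. It remains to bound the length of the kept sequence $A_1,A_2,\dots$ in terms of $k,\varepsilon,\beta$.

A plausible set has value at most $K+2$ in each criterion. For $a<b$, the $2k$ numbers
$$f_i(A_a\cap A_b),\qquad f_i(A_a\cup A_b\cup\bar U)=f_i\big((U\setminus A_a)\cap(U\setminus A_b)\big)$$
therefore lie in $[0,2K+4]$. Color the pair by these numbers, rounded down to multiples of $\beta/2$.

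If the sequence is long enough, it has a homogeneous subsequence of length $M_0$, which contains a triple satisfying (9). Apply submodularity to $A_c$ and $A_a\cap A_b$, and then to $A_b\cup A_c\cup\bar U$ and $A_a\cup A_b\cup\bar U$. Using (9), we get
$$f_i(A_b\cup A_c)-f_i(A_c)\le f_i(A_a\cap A_b)-f_i(A_a\cap A_c),$$
$$f_i(A_b\cup\bar U)-f_i(A_b\cup A_c\cup\bar U)\le f_i(A_a\cup A_b\cup\bar U)-f_i(A_a\cup A_c\cup\bar U).$$
Both right-hand sides are at most $\beta/2$. Thus $d_i(A_c,A_b)\le\beta$ for all $i$, and $A_c$ would not have been kept. □

### 2.2 An Efficient Algorithm for the Budgeted Problem

By Lemmas 2 and 3, a partition of $V$ into few solid pieces lets us shrink the instance with a loss of at most $r\beta$. We now construct such a partition. None of the constants in this construction depends on $\beta$, which will allow us to choose $\beta$ last.

Suppose that $V$ is partitioned into solid pieces. Let $N(X)$ be the number of pieces contained in $X$, and $s(X)$ the number split by $X$. The function $s$ is a hypergraph cut function, so
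$$F^+(X)=F(X)+\frac kr\,s(X)$$
is a criterion. By Lemma 2, every target has $F^+(S)\le3k$. Define the constants
$$q=3^{K/\delta}+1,\qquad p=q+r,\qquad\ell=6p/\varepsilon,\qquad Q=12rpC+2.$$

**Lemma 4** *There is a constant $\kappa_0$ such that, given $X$ with $N(X)\ge Q(1+F^+(X))$, one of the following can be found in time $L^{\kappa_0}n^{O(1)}$:*

*(a) an acceptable cut;*

*(b) a set $Y$ with $F^+(Y)\le3k$, $N(X\cap Y)\ge q$ and $N(X\setminus Y)\ge q$;*

*(c) two pieces whose union is split by no target.*

*Proof.* Let $X_0$ be the union of the pieces contained in $X$. A split piece is not a single node, so its $F$-value is at most $K$. By (1),
$$F(X_0)\le F(X)+Ks(X)\le12rF^+(X).$$
Consequently
$$N(X)\ge pC(1+F(X_0))+2.\tag{10}$$

A *seed* is a union of $q$ pieces in $X_0$. Algorithm 1 looks for a seed inside an unknown target. Its arguments are a union $W$ of pieces in $X_0$ and a guess $A$ for the trace on $W$. In every call, $A$ meets each piece of $W$.

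If $A$ is not plausible in $X_0$, choose a criterion $f_i$ for which the test fails. For $B\subseteq X_0\setminus W$ put
$$\gamma(B)=\min\{f_i(Y):A\subseteq Y\subseteq A\cup B\cup\bar X_0\}.$$
This function is nonnegative and nonincreasing, and $\gamma(\emptyset)>1+\varepsilon/2$. Taking unions and intersections of minimizers shows that it is submodular. List the pieces of $X_0\setminus W$ as $U_1,U_2,\dots$. As in the greedy algorithm of Edmonds [11], give them the weights
$$y_j=\gamma(U_1\cup\dots\cup U_{j-1})-\gamma(U_1\cup\dots\cup U_j)\ge0.\tag{11}$$
Their sum is at most $\gamma(\emptyset)$. Submodularity gives, for every index set $J$,
$$\sum_{j\in J}y_j\ge\gamma(\emptyset)-\gamma\Big(\bigcup_{j\in J}U_j\Big).\tag{12}$$

> **Algorithm 1.** Search$(W,A)$
>
> 1. **if** $W$ consists of $p$ pieces **then** record every seed contained in $W$ and **return**
> 2. **if** $A$ is plausible in $X_0$ **then** record $A$ as a *stop set* and **return**
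> 3. sort the pieces of $X_0\setminus W$ by nonincreasing weight (11), and divide them into consecutive blocks of $\ell$ pieces, the last possibly shorter
> 4. record every seed whose pieces lie in a single block
> 5. **for** each piece $U$ of the first block and each nonempty $A'\in\mathcal L(U)$ **do** Search$(W\cup U,A\cup A')$

*Claim 2.* If a target $S$ has $S\cap W=A$, then Search$(W,A)$ records a stop set or a seed contained in $S$.

*Proof.* We use downward induction on the number of pieces in $W$. By Lemma 2, $S$ contains at least $q$ of any $p$ pieces that it meets. This settles Step 1, and Step 2 is immediate.

Otherwise, let $J$ index the pieces of $X_0\setminus W$ that $S$ meets. Then $\gamma(\bigcup_{j\in J}U_j)\le f_i(S)\le1+\varepsilon/4$. By (12),
$$\sum_{j\in J}y_j\ge\gamma(\emptyset)-\Big(1+\frac\varepsilon4\Big)>\frac{\varepsilon/4}{1+\varepsilon/2}\,\gamma(\emptyset)\ge\frac\varepsilon6\,\gamma(\emptyset).$$

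If $S$ meets a piece of the first block, Step 5 tries its trace and induction applies. If $S$ meets $p$ pieces of some block, Step 4 records a seed contained in $S$. Suppose that neither happens. Each weight outside the first block is at most the average weight of the preceding block. Hence
$$\sum_{j\in J}y_j\le\frac p\ell\sum_jy_j\le\frac\varepsilon6\,\gamma(\emptyset),$$
a contradiction. ■

Run Search$(P,A)$ for every piece $P\subseteq X_0$ and every nonempty $A\in\mathcal L(P)$. From all the recorded stop sets, select a minimal subfamily with the same union. Each of its members has a private node. If it has at least $C(1+F(X_0))$ members, Lemma 1 gives (a).

Otherwise the stop sets together meet fewer than $pC(1+F(X_0))$ pieces. Each stop set meets the piece from which its search began. By (10), there are two pieces $P,P'\subseteq X_0$ whose searches recorded no stop set.

For every ordered pair $T,T'$ of disjoint recorded seeds, minimize $F^+(Y)$ subject to $T\subseteq Y\subseteq V\setminus T'$. A value of at most $3k$ gives (b).

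If no such value occurs, we return $P,P'$ for (c). Indeed, a target $S$ that splits $P\cup P'$ separates some node of $P$ from some node of $P'$. After complementing if necessary, $S$ meets $P$ and $\bar S$ meets $P'$. Claim 2 gives recorded seeds $T\subseteq S$ and $T'\subseteq\bar S$. Since $F^+(S)\le3k$, we would have obtained (b).

By (6), there are at most $np(\ell L^D)^p$ calls. Each performs $O(k+n)$ minimizations and records at most $n2^\ell$ seeds. The remaining work is at most quadratic in the number of records, times $kn^{O(1)}$. Since $L\ge2$, constant factors can be absorbed into a constant power of $L$. □

**Lemma 5** *There is a constant $\kappa$ such that, for every integer $L\ge2$, the following can be done in time $L^\kappa n^{O(1)}$. Either we find an acceptable cut, or we contract sets that no target splits and partition the resulting nodes into at most $\kappa(1+n/L)$ solid pieces.*

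*Proof.* Start with the partition into single nodes. Give a single node potential $1$, and any other piece $U$ potential $3^{F(U)/\delta}\ge1$. The total potential is initially $n$. Each of the following three operations lowers it by at least $1$, so at most $n$ operations occur. We inspect all pieces after each operation. Whenever a piece is replaced by a subset, we intersect the members of its list with that subset.

*Division.* If a piece $U$ is not solid, replace it by the sets $A$ and $U\setminus A$ of (7). Each has at most one third of the potential of $U$, which is at least $3$.

*Contraction.* Given two pieces as in Lemma 4(c), contract their union. It becomes a piece of potential $1$.

*Absorption.* Suppose that $F(X)\le K$, $|X|\le L$ and $N(X)\ge q$, and that $X$ meets at most $(Q+r)(1+K)$ pieces. Form all unions of one listed set from each piece meeting $X$, and intersect them with $X$. This is a valid list for $X$, and by (6) its size is at most a constant power of $L$.

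Replace the pieces contained in $X$ by $X$. Then uncross $X$ with the pieces that it splits, with respect to $F$. We obtain a partition into pieces, and the uncrossing increases no potential. The removed pieces had total potential at least $q$, whereas the new piece has potential at most $3^{K/\delta}=q-1$.

Put $c_1=(Q+r)(1+6k)$. We show that if all pieces are solid and
$$N(V)>\max\{q,\ 2c_1n/L\},\tag{13}$$
then we can find an acceptable cut, a contraction or an absorption.

Keep the pieces fixed, and form an auxiliary partition of $V$ into *parts*, starting with the single part $V$. While some part $X$ has $N(X)\ge Q(1+F^+(X))$, apply Lemma 4 to it. Outcomes (a) and (c) finish the task. In outcome (b), replace $X$ by $X\cap Y$ and $X\setminus Y$.

This process ends within $n$ steps, say with $m$ parts. Every part contains at least $q$ pieces. By (2), each step raises the sum of the $F^+$-values by at most $6k$, so
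$$\sum_XF^+(X)\le6k(m-1).$$
Every piece is contained in a part or is split by one. Therefore
$$N(V)\le\sum_X\big(N(X)+s(X)\big)\le(Q+r)\sum_X\big(1+F^+(X)\big)\le c_1m.$$

Fewer than half of the parts have $F^+(X)>12k=K$, and fewer than half have more than $2n/m$ nodes. Choose a part $X$ of neither kind. By (13), it has at most $2c_1n/N(V)<L$ nodes. It meets $N(X)+s(X)\le(Q+r)(1+K)$ pieces. Thus $X$ can be used for an absorption.

We stop when all pieces are solid and (13) fails. There are $O(n^2)$ inspections and applications of Lemma 4. Both bounds in the lemma follow by taking $\kappa$ large enough. □

*Proof.* (of Theorem 1) We may take $\kappa$ to be an integer with $\kappa\ge2D$. Set
$$\beta=\frac{\varepsilon}{8\kappa r},\qquad L=\lceil n^{1/\kappa}\rceil,$$
where $n$ is the original number of nodes. Let $g$ be given by Lemma 3 for this $\beta$.

> **Algorithm 2.**
>
> 1. **if** $L<(2\kappa g)^2$ **then** go to Step 3
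> 2. **repeat** $2\kappa$ times: compute a partition into solid pieces by Lemma 5, divide every piece into classes by Lemma 3, and contract every class
> 3. examine all cuts of the current instance; **return** an acceptable one, or report that no cut meets the budgets

We first prove correctness. Every returned cut is acceptable. Suppose that a target $S$ exists at the start of an iteration of Step 2. It survives the contractions of Lemma 5, and by Lemma 2 it splits at most $r$ of the resulting pieces. Replace its nontrivial traces, one at a time, by the sets provided by Lemma 3. That lemma holds for every choice of nodes outside the piece, so each criterion increases by at most $r\beta$ in total. The new traces are nontrivial, so the result is a cut. It splits no class, and so it survives the iteration.

The total increase over all iterations is at most $2\kappa r\beta=\varepsilon/4$. By induction, if the original instance has a cut meeting the budgets, then a target exists at the start of each iteration and at Step 3. A negative answer is therefore correct.

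It remains to bound the running time. If Step 2 is skipped, then $n\le(2\kappa g)^{2\kappa}$, which is a constant. Otherwise each iteration takes time $kL^\kappa n^{O(1)}$, and $L^\kappa\le2^\kappa n$.

An iteration reduces $n'$ nodes to at most $\kappa g(1+n'/L)$ nodes. This is at most $n'/\sqrt L$ if $n'\ge L$, and at most $2\kappa g$ if $n'<L$. Since $n\le L^\kappa$, fewer than $L$ nodes remain after $2\kappa-1$ iterations, and at most $2\kappa g$ remain after the last. In both cases Step 3 examines a constant number of cuts. □

A hypergraph cut function can be evaluated in linear time. Theorem 1 thus gives the following improvement of the approximation scheme in [8].

**Corollary 1** *Let $H=(V,E)$ be a hypergraph of arbitrary rank with $k$ nonnegative cost functions. The budgeted problem can be solved within a factor $1+\varepsilon$, in the sense of Theorem 1, in deterministic time $h(k,\varepsilon)(|V|+|E|)^{O(1)}$.*

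## 3 Extensions

### 3.1 Non-dominated Points and Norms

An *$\varepsilon$-Pareto set* is a family of cuts that contains, for every cut $S$, a cut $S'$ with $f_i(S')\le(1+\varepsilon)f_i(S)$ for all $i$. As before, $0<\varepsilon\le1$. The computable function $h$ may change between statements.

**Theorem 2** *Suppose that all positive values of the criteria lie in a given interval $[1,\Lambda]$. An $\varepsilon$-Pareto set can be computed in deterministic time $h(k,\varepsilon)(1+\ln\Lambda)^k\,n^{O(1)}$. If $\Lambda\le n^a$ with $a\ge1$, the time is $a^kh(k,\varepsilon)\,n^{O(1)}$.*

*Proof.* We use the grid of [17]. Let each budget range over $0$ and the powers of $1+\varepsilon/3$ in $[1,2\Lambda]$. Apply Theorem 1 with error $\varepsilon/3$ to every budget vector, and collect the returned cuts. Rounding the point of any cut upward to the grid gives a feasible budget vector, and $(1+\varepsilon/3)^2\le1+\varepsilon$. The last assertion follows from $(1+\ln n)^k\le k!\,e\,n$. □

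If a single compromise solution is wanted, no bound on the values is needed. The next result includes minimizing the largest criterion.

**Theorem 3** *Let $\|\cdot\|$ be a norm on $\mathbb R^k$ that is monotone on nonnegative vectors and is given by an oracle. A cut minimizing $\|(f_1(S),\dots,f_k(S))\|$ within a factor $1+\varepsilon$ can be found in deterministic time $h(k,\varepsilon)\,n^{O(1)}$.*

*Proof.* Rescale the coordinates so that each unit vector has norm $1$. Then $\max_i y_i\le\|y\|\le\sum_i y_i$ for $y\ge0$. Compute the minimum value $\lambda$ of $F$ over all cuts [18]. The optimum lies in $[\lambda/k,\lambda]$, and we are done if $\lambda=0$.

Otherwise put $\tau=\varepsilon\lambda/(3k^2)$. Let each budget range over the positive multiples of $\tau$ up to $\lambda+\tau$. Apply Theorem 1 with error $\varepsilon/3$ to each of these vectors, whose number is a constant, and return the best cut found. Rounding an optimal point upward adds at most $k\tau$ to its norm, which is at most $\varepsilon/3$ times the optimum. The returned cut is therefore within a factor $(1+\varepsilon/3)^2\le1+\varepsilon$. □

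### 3.2 Dependence on the Error

In the oracle model, Theorem 1 cannot be made exact, or even polynomial in $1/\varepsilon$ with an absolute exponent. The construction uses parallel paths, as does the counting lower bound in [6].

**Proposition 1** *For each fixed $k\ge5$ and infinitely many $n$, every deterministic algorithm with the guarantee of Theorem 1 for $\varepsilon=1/n^2$ needs $\Omega(n^{k-4})$ oracle calls. Hence no deterministic oracle algorithm runs in time $h(k)(n/\varepsilon)^{O(1)}$.*

*Proof.* Join two nodes $u,v$ by $d=k-3$ internally disjoint paths, each with $m$ inner nodes, where $m$ is even. Thus $n=dm+2$. Use the following criteria:

- the cut function of each path, with budget $1$;
- the cut functions of the two spanning stars centered at $u$ and at $v$, each with budget $n/2$;
- the function $f(S)=|S|(n-|S|)$, with budget $n^2/4-1$.

All edges have unit cost. All values and budgets are integers, and the budgets are less than $n^2$. So the permitted error has no effect.

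A cut meets the first $k-1$ budgets exactly when it separates $u$ from $v$, crosses each path once, and has $n/2$ nodes. Call such a cut containing $u$ a *candidate*. Candidates correspond to vectors in $\{0,\dots,m\}^d$ with sum $dm/2$. This is the most frequent sum, so there are at least $(m+1)^d/(dm+1)=\Omega(n^{k-4})$ candidates. None meets the last budget, so the algorithm must answer negatively.

Suppose that it queries $f$ at neither $S$ nor $\bar S$, for some candidate $S$. Lower both values by $1$. The new function is still a criterion, because for incomparable $X,Y$ the submodular inequality for $f$ has slack $2|X\setminus Y||Y\setminus X|\ge2$. Now $S$ meets every budget, but the algorithm receives the same answers and again answers negatively. This is a contradiction. □
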